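\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Proof of the Secondary Safety Control Theorem\\ for Systems with Sector Bounded Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Lin, Chong and Murguia on systems with sector bounded nonlinearities and quadratically constrained attacks. It states that, if four matrix inequalities are feasible, then a linear output feedback controller renders invariant an ellipsoid whose projection lies in a given ellipsoidal safe set. We give a short, self-contained proof. The controller acts on the state of least norm that is consistent with its measurements, and for a suitable norm the required dissipation inequality follows from Pythagoras' theorem. The proof gives the controller in closed form and allows one of the two strict inequalities to be non-strict. Some formulas in the original statement are misprinted. We correct them and show by examples that corrections are necessary. Finally, the construction is illustrated on an inverted pendulum.
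\end{abstract}

\section{Introduction}
A feedback loop that is closed over a network can be driven into dangerous states by false sensor and actuator data. Lin, Chong and Murguia \cite{LCM} protect such a loop by leaving its \emph{primary controller} in place and adding a \emph{secondary controller} that uses only trusted channels. Safety is certified by an invariant set \cite{Blanchini}. Their main result, \cite[Theorem 1]{LCM}, gives matrix inequalities in two unknowns $X$ and $Y$ under which a suitable secondary controller exists.

The proof in \cite{LCM} follows the linear matrix inequality (LMI) approach to $\mathcal H_\infty$ control. The $\mathcal S$-procedure produces a block inequality in the state, the nonlinearity and the attack. The controller is removed from it by the projection lemma \cite{GA}. The resulting conditions are reduced by partitioning a Lyapunov matrix and its inverse, computing two null space bases, and taking Schur complements. Two further quoted results complete the Lyapunov matrix \cite{Packard} and project the ellipsoid \cite{Murguia}. The existence of the controller rests on the projection lemma, and the controller itself is found by solving one more LMI.

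In this paper, we write down the ellipsoid and the controller and check them directly. The main contributions are the following.
\begin{enumerate}
\item A proof of the theorem that uses only elementary linear algebra and compactness of the unit sphere. The projection lemma is replaced by a short Pythagorean identity. The block matrix reductions are replaced by evaluating one quadratic form $h(z,p)$ at $z=Xp$ and at $p=Yz$.
\item The theorem, with the corrections described in Section~\ref{sec:printed}, is obtained under slightly weaker hypotheses: the inequality in $Y$ may be non-strict, and the two sector bounds may coincide. The controller is explicit and can have any order $n_2\ge\rank(I-XY)$.
\end{enumerate}
The argument relates to earlier work as follows.
\begin{enumerate}
\item The closest work is that of Iwasaki and Skelton \cite{IS}, who parametrize all solutions of the strict inequality in the projection lemma. Our gain \eqref{eq:K} is the central solution of their parametrization, and like them we start from Finsler's lemma \cite{Finsler}. The statement of Lemma~\ref{lem:main} is a form of the sufficiency half of the projection lemma \cite{GA,IS}, and is covered by the non-strict version in \cite{Meijer}. We claim neither the statement nor the formula as new. What we offer is their verification by Pythagoras' theorem and the direct route from there to the safety theorem.
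\item The Lyapunov matrix \eqref{eq:P} is the standard completion of $X$ and $Y$, cf.\ \cite{Packard,GA}. Maximizing over the disturbance and feeding back a worst-case state estimate are ideas from minimax control \cite{BB}. The multipliers are those of \cite{LCM}.
\item The change of variables in \cite{SGC} and the short derivation in \cite[Appendix A.1]{Scherer} are other routes to output feedback LMIs. Both use a strict coupling condition, which the theorem does not assume, and the latter invokes the projection lemma. The recent paper \cite{PBC} develops certificates of the type used in \cite{LCM} for power networks, but concerns verification rather than synthesis.
\end{enumerate}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:case} works out an example, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textit{Notation}: All matrices are real and may be empty. We write $(x,y)$ for the stacked column vector, $|x|$ for the Euclidean norm, $\He(A)=A+A^\top$, and $A^\dagger$ for the Moore--Penrose inverse. The symbols $\succ,\succeq,\prec,\preceq$ refer to definiteness of symmetric matrices, and $\star$ marks blocks determined by symmetry. The \emph{value} of a symmetric matrix $T$ at $x$ is $x^\top Tx$. Finally, $\E(P)=\{x\mid x^\top Px\le1\}$.

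\section{Problem formulation}\label{sec:problem}
\subsection{System description}
The plant and the primary controller of \cite{LCM} are
\begin{align*}
\dot x_p&=A_px_p+G_p\hat\phi_p(H_px_p)+B_p(u_p+E_uu_s), & y_p&=C_px_p,\\
\dot x_1&=A_1x_1+G_1\hat\phi_1(H_1x_1)+B_1(y_p+a_y), & u_p&=C_1x_1+D_1(y_p+a_y)+a_u.
\end{align*}
Here $a=(a_u,a_y)$ is the attack and $u_s$ is the secondary input. The trusted measurement is $y_s=C_sy_p$. With $\zeta_1=(x_p,x_1)\in\R^n$, these equations read
\begin{equation}\label{eq:plant}
\dot\zeta_1=\hat A\zeta_1+G\phi(H\zeta_1)+\mathcal B_1a+\hat Bu_s,\qquad y_s=\hat C\zeta_1,
\end{equation}
where $\phi$ stacks $\hat\phi_p$ and $\hat\phi_1$, $G=\mathrm{diag}(G_p,G_1)$, $H=\mathrm{diag}(H_p,H_1)$, $\hat C=[\,C_sC_p\ \ 0\,]$, and
\[
\hat A=\begin{bmatrix}A_p+B_pD_1C_p&B_pC_1\\B_1C_p&A_1\end{bmatrix},\quad
\mathcal B_1=\begin{bmatrix}B_p&B_pD_1\\0&B_1\end{bmatrix},\quad
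\hat B=\begin{bmatrix}B_pE_u\\0\end{bmatrix}.
\]
We never use this block structure. The secondary controller has state $x_2\in\R^{n_2}$. In terms of the full state $\zeta=(\zeta_1,x_2)$, it is
\begin{equation}\label{eq:ctrl}
(\dot x_2,u_s)=K\tilde C\zeta,\qquad K=\begin{bmatrix}A_2&B_2\\C_2&D_2\end{bmatrix},\qquad \tilde C\zeta:=(x_2,\hat C\zeta_1).
\end{equation}

\begin{assumption}\label{as:sector}
There are matrices $S_1,S_2$ and $\mathcal V\succ0$ such that the form
\[
\sigma(z,v):=(v-S_1Hz)^\top\mathcal V(v-S_2Hz)
\]
satisfies $\sigma(z,\phi(Hz))\le0$ for all $z\in\R^n$.
\end{assumption}

\subsection{Safe sets and attack signals}
The safe set is $\E(\Xi)\subseteq\R^n$ with $\Xi\succeq0$. It constrains $\zeta_1$ only. The size of the attack may depend on the state.

\begin{assumption}\label{as:attack}
The attack satisfies $q(\zeta_1(t),a(t))\le1$ for all $t$, where
\[
q(z,a):=z^\top Q_1z+2z^\top Q_2a+a^\top Q_3a,
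\]
$Q_1$ is symmetric, $Q_3\succ0$, and $\mathcal Q:=Q_2Q_3^{-1}Q_2^\top-Q_1\succeq0$.
\end{assumption}

A \emph{trajectory} is a locally absolutely continuous function $\zeta(\cdot)$ that satisfies \eqref{eq:plant}--\eqref{eq:ctrl} almost everywhere for some such attack.

\begin{definition}
A set is \emph{robustly positively invariant} (RPI) for \eqref{eq:plant}--\eqref{eq:ctrl} if no trajectory that starts in the set leaves it.
\end{definition}

The problem is to find $K$ and $P\succ0$ such that $\E(P)$ is RPI and its projection onto the $\zeta_1$ coordinates, denoted by $\E(P_{\zeta_1})$, is contained in $\E(\Xi)$. Since $\E(P)$ is compact, this also excludes finite escape times for trajectories starting in it.

\section{Main results for secondary controller synthesis}\label{sec:main}
We begin with the lemma that produces the controller. Its idea is to use the high-gain feedback $-\rho U\zeta$, with the unknown $\zeta$ replaced by the shortest vector $\hat\zeta$ that gives the same measurement.

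\begin{lemma}\label{lem:main}
Let $f$ be a quadratic form on $\R^m$, and let $U,\tilde C$ be matrices with $m$ columns. Suppose $f<0$ on $\Ker U\setminus\{0\}$ and $f\le0$ on $\Ker\tilde C$. Then there is a matrix $K$ such that
\begin{equation}\label{eq:goal}
f(\zeta)+2(U\zeta)^\top K\tilde C\zeta\le0\qquad\text{for all }\zeta\in\R^m.
\end{equation}
\end{lemma}

\begin{proof}
The compact sets $\{\zeta\mid|\zeta|=1,\ f(\zeta)\ge\rho|U\zeta|^2\}$, $\rho=1,2,\dots$, are nested and have no common point, so one of them is empty. For this $\rho$, the quadratic form
\begin{equation}\label{eq:norm}
\|\zeta\|^2:=\rho|U\zeta|^2-f(\zeta)
\end{equation}
is positive definite and defines an inner product. Write $\zeta=\hat\zeta+e$, where $e\in\Ker\tilde C$ and $\hat\zeta$ is orthogonal to $\Ker\tilde C$ in this inner product. The linear map $\zeta\mapsto\hat\zeta$ vanishes on $\Ker\tilde C$, so there is a matrix $K$ with $K\tilde C\zeta=-\rho U\hat\zeta$ for all $\zeta$. The left side of \eqref{eq:goal} is then
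\[
\rho|U\zeta|^2-2\rho(U\zeta)^\top U\hat\zeta-\|\zeta\|^2
=\rho|Ue|^2-\rho|U\hat\zeta|^2-\|\zeta\|^2
=f(e)-\rho|U\hat\zeta|^2-\|\hat\zeta\|^2,
\]
because $\|\zeta\|^2=\|e\|^2+\|\hat\zeta\|^2$. Since $f(e)\le0$, this is nonpositive.
\end{proof}

\subsection{A bound for safety verification}
We next maximize over the nonlinearity and the attack. Given $\alpha_1\in\R$ and $\alpha_2,\alpha_3>0$, define
\[
\ell(z,p,v,a):=2p^\top(\hat Az+Gv+\mathcal B_1a)+\alpha_1p^\top z-2\alpha_3\sigma(z,v)-\alpha_2q(z,a)
\]
and the matrices
\begin{align*}
A&:=\hat A+\tfrac12G(S_1+S_2)H-\mathcal B_1Q_3^{-1}Q_2^\top+\tfrac{\alpha_1}2I,\\
\Sigma&:=\tfrac1{2\alpha_3}G\mathcal V^{-1}G^\top+\tfrac1{\alpha_2}\mathcal B_1Q_3^{-1}\mathcal B_1^\top,\\
R&:=\tfrac{\alpha_3}2H^\top(S_2-S_1)^\top\mathcal V(S_2-S_1)H+\alpha_2\mathcal Q .
\end{align*}

\begin{proposition}\label{prop:h}
Under Assumptions \ref{as:sector} and \ref{as:attack}, for all $z,p\in\R^n$,
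\begin{equation}\label{eq:h}
h(z,p):=\max_{v,a}\ \ell(z,p,v,a)=2p^\top Az+p^\top\Sigma p+z^\top Rz,
\end{equation}
where the maximum is unconstrained. Along any trajectory, for almost all $t$ and all $p\in\R^n$,
\begin{equation}\label{eq:bound}
2p^\top\dot\zeta_1+\alpha_1p^\top\zeta_1\le\alpha_2+h(\zeta_1,p)+2p^\top\hat Bu_s .
\end{equation}
\end{proposition}

\begin{proof}
Put $\tilde v=v-\frac12(S_1+S_2)Hz$ and $\tilde a=a+Q_3^{-1}Q_2^\top z$. Then
$2\alpha_3\sigma+\alpha_2q=2\alpha_3\tilde v^\top\mathcal V\tilde v+\alpha_2\tilde a^\top Q_3\tilde a-z^\top Rz$, and so
\[
\ell=2p^\top Az+z^\top Rz+\big(2p^\top G\tilde v-2\alpha_3\tilde v^\top\mathcal V\tilde v\big)+\big(2p^\top\mathcal B_1\tilde a-\alpha_2\tilde a^\top Q_3\tilde a\big).
\]
The maxima of the two brackets are the two terms of $p^\top\Sigma p$, which gives \eqref{eq:h}. For \eqref{eq:bound}, use $\ell\le h$ at $z=\zeta_1$ and $v=\phi(H\zeta_1)$, together with \eqref{eq:plant}, $\sigma\le0$ and $q\le1$.
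\end{proof}

\subsection{Secondary controller synthesis}
Let the columns of $W_1$ and $W_2$ be bases of $\Ker\hat B^\top$ and $\Ker\hat C$, respectively. Let $R=-J^\top\Gamma_4^{-1}J$ be any factorization with $\Gamma_4\prec0$. One exists because $R\succeq0$, for instance $J=R^{1/2}$ and $\Gamma_4=-I$. Set
\begin{align*}
\Gamma_3&=\He(AX)+\Sigma, &
\Phi_1&=\He(Y\hat A)-\alpha_3\He(H^\top S_1^\top\mathcal VS_2H)-\alpha_2Q_1+\alpha_1Y,\\
\Phi_3&=Y\mathcal B_1-\alpha_2Q_2, &
\Phi_2&=YG+\alpha_3H^\top(S_1+S_2)^\top\mathcal V .
\end{align*}

\begin{theorem}[{cf.\ \cite[Theorem 1]{LCM}}]\label{thm:main}
Let Assumptions \ref{as:sector} and \ref{as:attack} hold. Suppose that $X,Y\succ0$, $\alpha_1\in\R$, $\alpha_2,\alpha_3>0$ and $\alpha_4\ge0$ satisfy
\begin{gather}
\begin{bmatrix}W_1^\top\Gamma_3W_1&W_1^\top XJ^\top\\ \star&\Gamma_4\end{bmatrix}\prec0,\label{eq:LX}\\
\begin{bmatrix}W_2^\top\Phi_1W_2&W_2^\top\Phi_2&W_2^\top\Phi_3&0\\
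\star&-2\alpha_3\mathcal V&0&0\\ \star&\star&-\alpha_2Q_3&0\\ \star&\star&\star&\alpha_2-\alpha_1\end{bmatrix}\preceq0,\label{eq:LY}\\
\begin{bmatrix}-\alpha_4X&0&X\\ \star&\alpha_4-1&0\\ \star&\star&-\Xi^{-1}\end{bmatrix}\preceq0,\label{eq:LS}\\
\begin{bmatrix}X&I\\ I&Y\end{bmatrix}\succeq0,\label{eq:LC}
\end{gather}
where \eqref{eq:LS} is read as $\Xi\preceq X^{-1}$ if $\Xi$ is singular. Then, for every $n_2\ge\rank(I-XY)$, there exist a controller \eqref{eq:ctrl} of order $n_2$ and a matrix
\begin{equation}\label{eq:P}
P=\begin{bmatrix}Y&N\\ N^\top&I\end{bmatrix}\succ0
\end{equation}
such that $\E(P)$ is RPI for \eqref{eq:plant}--\eqref{eq:ctrl} and $\E(P_{\zeta_1})=\E(X^{-1})\subseteq\E(\Xi)$.
\end{theorem}

\begin{proof}
We construct the ellipsoid, then the controller, and then check invariance.

\smallskip
\emph{The ellipsoid.} The value of \eqref{eq:LC} at $(-X^{-1}z,z)$ shows that $Y-X^{-1}\succeq0$. This matrix has the same rank as $I-XY$, so it equals $NN^\top$ for some $N\in\R^{n\times n_2}$. Define $P$ by \eqref{eq:P} and write $P\zeta=(p,r)$, that is,
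\begin{equation}\label{eq:pr}
r=N^\top\zeta_1+x_2,\qquad p=Y\zeta_1+Nx_2=X^{-1}\zeta_1+Nr .
\end{equation}
Then
\[
V(\zeta):=\zeta^\top P\zeta=p^\top\zeta_1+r^\top x_2=\zeta_1^\top X^{-1}\zeta_1+|r|^2 .
\]
Hence $P\succ0$, and minimizing over $x_2$ gives $\E(P_{\zeta_1})=\E(X^{-1})$. The values of \eqref{eq:LS} at $(0,1,0)$ and at $(X^{-1}z,0,\Xi z)$ give $\alpha_4\le1$ and $\Xi\preceq\alpha_4X^{-1}$. Thus $\Xi\preceq X^{-1}$, and $\E(X^{-1})\subseteq\E(\Xi)$.

\smallskip
\emph{The controller.} With $p,r$ as in \eqref{eq:pr}, define
\begin{equation}\label{eq:fU}
f(\zeta):=h(\zeta_1,p)+\alpha_1r^\top x_2,\qquad U\zeta:=(r,\hat B^\top p).
\end{equation}
By \eqref{eq:h}, $f$ is a quadratic form. We check the two hypotheses of Lemma~\ref{lem:main}.
\begin{itemize}
\item Let $U\zeta=0$ and $\zeta\ne0$. Then $r=0$, so $\zeta_1=Xp$. Also $p=W_1\eta$, and $\eta\neq0$ since $P\zeta\ne0$. Therefore
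\[
f(\zeta)=h(Xp,p)=p^\top(\Gamma_3+XRX)p<0,
\]
because this is the value of \eqref{eq:LX} at $(\eta,-\Gamma_4^{-1}JXp)$.
\item Let $\tilde C\zeta=0$. Then $x_2=0$, so $p=Y\zeta_1$. Also $\zeta_1=W_2\eta$ for some $\eta$. Therefore
\[
f(\zeta)=h(\zeta_1,Y\zeta_1)=\max_{v,a}\ \ell(\zeta_1,Y\zeta_1,v,a)\le0,
\]
because $\ell(\zeta_1,Y\zeta_1,v,a)$ is, term by term, the value of \eqref{eq:LY} at $(\eta,v,a,0)$.
\end{itemize}
Let $K$ be the matrix given by Lemma~\ref{lem:main}.

\smallskip
\emph{Invariance.} Along a trajectory, $\dot V=2p^\top\dot\zeta_1+2r^\top\dot x_2$ almost everywhere. By \eqref{eq:bound}, \eqref{eq:ctrl}, \eqref{eq:goal} and the last diagonal entry of \eqref{eq:LY},
\[
\dot V+\alpha_1V\le\alpha_2+f(\zeta)+2(U\zeta)^\top K\tilde C\zeta\le\alpha_2\le\alpha_1 .
\]
Thus $\exp(\alpha_1t)\,(V-1)$ is nonincreasing, and $V\le1$ at time $0$ implies $V\le1$ at all later times.
\end{proof}

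\noindent\textbf{Steps for controller synthesis.} Once \eqref{eq:LX}--\eqref{eq:LC} are solved, no further LMI is needed.
\begin{enumerate}
\item Factor $Y-X^{-1}=NN^\top$. From \eqref{eq:fU}, form $U$ and the symmetric matrix $F$ of $f$.
\item Increase $\rho>0$ until $M:=\rho U^\top U-F\succ0$. This is the matrix of the form \eqref{eq:norm}.
\item Set
\begin{equation}\label{eq:K}
K=-\rho\,UM^{-1}\tilde C^\top\big(\tilde CM^{-1}\tilde C^\top\big)^\dagger .
\end{equation}
\end{enumerate}
Indeed, the vector $M^{-1}\tilde C^\top(\tilde CM^{-1}\tilde C^\top)^\dagger\tilde C\zeta$ is $M$-orthogonal to $\Ker\tilde C$ and has the same image under $\tilde C$ as $\zeta$. It is therefore the vector $\hat\zeta$ in the proof of Lemma~\ref{lem:main}.

\medskip
\noindent\textbf{Reduced-order design.} The proof never inverts $N$ or $I-XY$, so a singular coupling condition \eqref{eq:LC} needs no separate treatment. If $Y=X^{-1}$, one may take $n_2=0$, and \eqref{eq:K} is a static output feedback.

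\subsection{Relation to the printed conditions}\label{sec:printed}
Conditions \eqref{eq:LX}--\eqref{eq:LC} correspond to (21)--(24) in \cite{LCM}. There, $S_1\ne S_2$ is assumed and \eqref{eq:LY} is strict. Strictness forces $\alpha_2,\alpha_3>0$, so requiring this loses nothing. It also excludes $\alpha_1=\alpha_2$, a choice made in the case study of \cite{LCM} and allowed by Theorem~\ref{thm:main}.

We have written $B_pC_1$ for the misprint $B_pC_p$ in $\hat A$, and transposed $Q_2$ where its dimensions require it. The printed formulas differ from ours in three further places.
\begin{enumerate}
\item[(a)] They have $-2\alpha_3I$, $GG^\top$ and $G\mathcal V(S_1+S_2)H$ in place of $-2\alpha_3\mathcal V$, $G\mathcal V^{-1}G^\top$ and $G(S_1+S_2)H$.
\item[(b)] They use $J=H$ and $\Gamma_4=-\big(\frac{\alpha_3}2(S_2-S_1)^\top\mathcal V(S_2-S_1)+\alpha_2\mathcal Q\big)^{-1}$, which amounts to having $H^\top\mathcal QH$ in place of $\mathcal Q$ in $R$.
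\item[(c)] In $\Gamma_3$, they put the term containing $Q_2$ between the factors $G\mathcal V$ and $H$.
\end{enumerate}
These differences disappear when $\mathcal V=I$, $Q_2=0$, and either $Q_1=0$ or $H=I$. In general, our formulas are the ones to which the derivation in \cite{LCM} leads. The weight can always be normalized to $\mathcal V=I$ by replacing $\phi,S_i,G$ with $\mathcal V^{1/2}\phi,\mathcal V^{1/2}S_i,G\mathcal V^{-1/2}$. After this normalization, and with dimensions made consistent, the matrix called $\Delta$ in that derivation expands to our $\Gamma_3+XRX$. The next example shows that none of (a)--(c) can be left as printed.

\begin{example}
Take $n=1$, a scalar attack, and
\[
\hat A=-3,\quad\hat B=0,\quad\hat C=G=\mathcal B_1=Q_3=X=Y=\Xi=1,\quad(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(2,1,\tfrac12,1).
\]
Let $S_1=-S_2$, and complete the data in one of three ways:
\[
\begin{array}{c|ccccc|cc|c}
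&H&S_2&\mathcal V&Q_1&Q_2&\phi(H\zeta_1)&a&\text{printed }\Gamma_4\\ \hline
\text{(a)}&1&4&1/16&0&0&4\zeta_1&0&-1\\
\text{(b)}&0&1&1&-16&0&0&4\zeta_1&-1/17\\
\text{(c)}&0&1&1&16&-4&0&4\zeta_1&-1
\end{array}
\]
In each row both assumptions hold. The printed $\Gamma_3$ equals $-2$, so the printed version of \eqref{eq:LX} holds. Since $W_2$ is empty, the printed version of \eqref{eq:LY} reads $-I\prec0$. Conditions \eqref{eq:LS} and \eqref{eq:LC} hold as well. Yet $\dot\zeta_1=\zeta_1$ for every controller, so every nonzero initial state leaves the safe set $[-1,1]$.
\end{example}

\section{Numerical Case Study}\label{sec:case}
All numbers in this section are exact. Consider an inverted pendulum with no primary controller,
\[
\dot\xi_1=\xi_2,\qquad\dot\xi_2=\sin\xi_1+a+u_s,\qquad y_s=\xi_1,\qquad|a|\le1,
\]
and the safe set $|\xi|\le2$. Thus $\zeta_1=\xi$, $G=\mathcal B_1=\hat B=(0,1)$, $H=\hat C=[\,1\ \ 0\,]$, $S_2=-S_1=\mathcal V=Q_3=1$, $Q_1=0$, $Q_2=0$ and $\Xi=\frac14I$. Choose $\alpha_1=\alpha_2=2$, $\alpha_3=\alpha_4=1$, $J=H$, $\Gamma_4=-\frac12$, and
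\[
X=\begin{bmatrix}\frac12&-1\\-1&3\end{bmatrix},\qquad Y=\begin{bmatrix}42&-4\\-4&2\end{bmatrix}.
\]
With $W_1=(1,0)$, the matrix in \eqref{eq:LX} is $\frac12\left[\begin{smallmatrix}-2&1\\1&-1\end{smallmatrix}\right]\prec0$. With $W_2=(0,1)$, the value of \eqref{eq:LY} at $(\eta,v,a,s)$ is $-2(\eta-v)^2-2(\eta-a)^2\le0$. Condition \eqref{eq:LS} holds because $X\preceq4I$, and \eqref{eq:LC} holds because $Y-X^{-1}=NN^\top$ with $N=(6,-1)$. Both \eqref{eq:LY} and \eqref{eq:LC} are singular here.

In the coordinates $(\xi_1,\xi_2,x_2)$, with $\rho=126$,
\[
U=\begin{bmatrix}6&-1&1\\-4&2&-1\end{bmatrix},\quad
F=\begin{bmatrix}102&26&16\\26&0&2\\16&2&3\end{bmatrix},\quad
M=\begin{bmatrix}6450&-1790&1244\\-1790&630&-380\\1244&-380&249\end{bmatrix}.
\]
The leading principal minors of $M$ are $6450$, $859400$ and $520$, so $M\succ0$. The least-norm estimate of the unmeasured velocity is $\hat\xi_2=(179y_s+38x_2)/63$. The rule $(\dot x_2,u_s)=-\rho U\hat\zeta$ with $\hat\zeta=(y_s,\hat\xi_2,x_2)$ gives the first-order controller
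\[
\dot x_2=-50x_2-398y_s,\qquad u_s=-26x_2-212y_s .
\]
As a check, the left side of \eqref{eq:goal} equals $-2(25\xi_1+3x_2)^2-27(8\xi_1+x_2)^2$. Hence every trajectory starting in $\E(P)$ satisfies $|\xi(t)|\le2$ for all $t\ge0$.

\section{Conclusions}\label{sec:concl}
We have proved the synthesis theorem of Lin, Chong and Murguia, with its misprints corrected, by completing squares and taking one orthogonal projection. Its two main inequalities are sign conditions on a single quadratic form, one where the controller has no influence and one where it has no information. Under these conditions, feedback of the least-norm estimate makes the ellipsoid invariant. The gain \eqref{eq:K} depends on the free parameter $\rho$, and choosing $\rho$, $X$ and $Y$ to limit the control effort is left for future work.

\begin{thebibliography}{99}

\bibitem{BB}
T.~Ba\c{s}ar and P.~Bernhard.
\emph{$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach}.
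Birkh\"auser, 2nd edition, 1995.

\bibitem{Blanchini}
F.~Blanchini.
Set invariance in control.
\emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem{Finsler}
P.~Finsler.
\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen.
\emph{Commentarii Mathematici Helvetici}, 9:188--192, 1937.

\bibitem{GA}
P.~Gahinet and P.~Apkarian.
A linear matrix inequality approach to $H_\infty$ control.
\emph{International Journal of Robust and Nonlinear Control}, 4(4):421--448, 1994.

\bibitem{IS}
T.~Iwasaki and R.~E. Skelton.
All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas.
\emph{Automatica}, 30(8):1307--1317, 1994.

\bibitem{LCM}
Y.~Lin, M.~S. Chong, and C.~Murguia.
Secondary safety control for systems with sector bounded nonlinearities [extended version].
arXiv:2504.08535, 2025.

\bibitem{Meijer}
T.~J. Meijer, T.~Holicki, S.~van den Eijnden, C.~W. Scherer, and W.~P.~M.~H. Heemels.
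The non-strict projection lemma.
\emph{IEEE Transactions on Automatic Control}, 69(8):5584--5590, 2024.

\bibitem{Murguia}
C.~Murguia, I.~Shames, J.~Ruths, and D.~Ne\v{s}i\'c.
Security metrics and synthesis of secure control systems.
\emph{Automatica}, 115:108757, 2020.

\bibitem{Packard}
A.~Packard, K.~Zhou, P.~Pandey, and G.~Becker.
A collection of robust control problems leading to LMIs.
In \emph{Proceedings of the 30th IEEE Conference on Decision and Control}, pages 1245--1250, 1991.

\bibitem{PBC}
G.~Pantazis, R.~Boelen, and M.~S. Chong.
Safety verification for voltage control in inverter dominated radial distribution networks under actuator and sensor adversarial attacks.
arXiv:2610.41910, 2026.

\bibitem{Scherer}
C.~W. Scherer.
Structured $H_\infty$-optimal control for nested interconnections: A state-space solution.
arXiv:1305.1746, 2013.

\bibitem{SGC}
C.~Scherer, P.~Gahinet, and M.~Chilali.
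Multiobjective output-feedback control via LMI optimization.
\emph{IEEE Transactions on Automatic Control}, 42(7):896--911, 1997.

\end{thebibliography}
\end{document}
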